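\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Max}{\operatorname{MAX}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{A Characterization of the Ties That Let One Hidden ReLU Layer Compute the Maximum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One hidden ReLU layer cannot compute the maximum of three numbers, yet it can compute the maximum of any number of inputs from their pairwise maxima.
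We show that ties alone account for this.
Suppose that the set of largest inputs is promised to lie in a given upward-closed family.
One hidden layer then suffices if and only if the inputs have real weights, of total one, that give weight one half to every member of the family whose complement is also a member.
In particular, every intersecting family qualifies.
This extends the recent theorem that two hidden layers compute the maximum: one fixed second layer stays correct when all comparisons that avoid a largest input return arbitrary values not exceeding it.
When at least half of the inputs are largest we give an explicit identity, and we show that one half is the threshold and that exponential width is necessary.
\end{abstract}

\section{Introduction}

The gates of a ReLU network apply $\ReLU(t)=\max(t,0)$ to affine functions of the preceding layer.
The depth needed for exact computation is governed by the function $\Max_n(x)=\max\{x_1,\ldots,x_n\}$, because every continuous piecewise linear function is a signed sum of maxima of affine functions~\cite{WS}.
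Mukherjee and Basu~\cite{MB} showed that one hidden layer does not compute $\Max_3$.
Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} conjectured that the depth must grow logarithmically with $n$.
Two hidden layers were then shown to suffice for five inputs by Bakaev et~al.~\cite{BBHSY}, for eight by Wang and Basu~\cite{WB}, and for twelve by Rue\ss{} et~al.~\cite{Ruess}.
Brunck, Hertrich, Rue\ss{}, Stade, and Yehudayoff~\cite{BHRSY} proved that they suffice for every $n$.

Our starting point is the identity of Myrisiotis~\cite{Myr} for $\Max_6$, which feeds twelve of the pairwise maxima $m_{ab}=\max(x_a,x_b)$ into one further hidden layer.
These are the maxima over the edges and short diagonals of a hexagon.
The proof of that identity uses only two facts about them.
The first is the \emph{top-vertex property}: for some vertex, every pair containing it attains the largest value.
The second consists of \emph{triangle relations}: the largest of the three values on a triangle occurs at least twice.
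Both facts say that certain numbers are tied.
This suggests forgetting where the numbers came from and asking the following question.
\emph{Which promises about ties allow a single hidden layer to compute the maximum?}
We answer it for all promises that force ties for the largest value.

\subsection{Our Results}

Write $[N]=\{1,\ldots,N\}$.
For $y\in\R^N$ and $A\subseteq[N]$, put $y(A)=\sum_{i\in A}y_i$ and $\Top(y)=\{i:y_i=\Max_N(y)\}$.
A \emph{tie family} is a nonempty family $\F$ of nonempty subsets of $[N]$ that is closed under taking supersets.
It allows the inputs in
\[
X_\F=\{y\in\R^N:\Top(y)\in\F\}.
\]
A \emph{split} is a set $A$ such that both $A$ and $[N]\setminus A$ belong to $\F$.
We call $\F$ \emph{balanced} if some $\ell\in\R^N$ satisfies
\begin{equation}\label{eq:balance}
\ell([N])=1\qquad\text{and}\qquad\ell(A)=\tfrac12\quad\text{for every split }A.
\end{equation}
The weights $\ell_i$ may be negative.

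\begin{theorem}[restated as Theorem~\ref{thm:main}]\label{ithm:main}
A ReLU network with one hidden layer computes $\Max_N$ on $X_\F$ if and only if $\F$ is balanced.
\end{theorem}

A family in which every two members intersect has no splits, so it is balanced.
This gives a principle that applies to any earlier layers.
Let $g_1,\ldots,g_N$ be real functions on an arbitrary set, such that for every two points some $g_i$ is largest at both.
Then $\max_ig_i$ is computed from $g_1,\ldots,g_N$ by one hidden layer.

Pairwise maxima satisfy this hypothesis, since every two indices lie in a common pair.
So the theorem of~\cite{BHRSY} is a special case of Theorem~\ref{ithm:main}, and the second layer needs to know very little about the first.

\begin{corollary}[restated as Corollary~\ref{cor:pairs}]\label{icor:pairs}
Consider real numbers $y_{ab}$ on the edges of a graph $G$ with $n$ vertices.
\begin{enumerate}
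\item If $G$ is complete and $n\ge2$, a single network with one hidden layer computes their maximum whenever they have the top-vertex property or satisfy all triangle relations.
\item Let $n\ge4$ and let $G$ have no isolated vertex.
One hidden layer computes their maximum under the top-vertex property alone if and only if all pairs missing from $G$ lie on a common four-cycle of the complete graph.
\end{enumerate}
\end{corollary}

By the first part, there is a two-layer computation of $\Max_n$ in which the $\binom{n-1}{2}$ pairwise maxima avoiding a largest input may be replaced by any numbers not exceeding that input.
The same part shows that one hidden layer computes the diameter of a finite ultrametric space from its distances.
By the second part, the triangle relations cannot be dropped from the proof in~\cite{Myr}, for that identity or any other in the same twelve maxima, because the three missing long diagonals lie on no four-cycle.
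A different choice of only eleven pairs needs no triangle relations.

The simplest promise concerns only the number of ties, and here the identity has a closed form.

\begin{theorem}[restated as Theorem~\ref{thm:half}]\label{ithm:half}
If at least half of the coordinates of $y\in\R^N$ are largest, then
\begin{equation}\label{eq:half}
\Max_N(y)=\frac{y([N])}{N}+\sum_{j=1}^{N}\frac{(-1)^{j-1}}{2j\binom Nj}\sum_{|S|=|T|=j}\bigl|y(S)-y(T)\bigr|,
\end{equation}
where the inner sum runs over ordered pairs of subsets of $[N]$.
For an integer $1\le t<N/2$, no network with one hidden layer computes $\Max_N$ on all inputs with at least $t$ largest coordinates.
\end{theorem}

For example, if the largest of four numbers occurs at least twice, then
\[
\begin{aligned}
12\Max_4(y)={}&3\sum_ay_a+2\sum_{a<b}|y_a-y_b|\\
&-|y_1+y_2-y_3-y_4|-|y_1+y_3-y_2-y_4|-|y_1+y_4-y_2-y_3|.
\end{aligned}
\]
Finally, let $\tau(\F)$ be the least size of a set that meets every member of $\F$.

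\begin{theorem}[restated as Theorem~\ref{thm:width}]\label{ithm:width}
If $\tau(\F)\ge2$, every network with one hidden layer computing $\Max_N$ on $X_\F$ has width at least $2^{\tau(\F)-2}$.
Under the promise that at most $k$ coordinates are below the maximum, where $1\le k\le N/2$, the least width lies between $2^{k-1}$ and $9^k$.
\end{theorem}

These results determine the least number of hidden layers for every tie family.
It is zero if $\tau(\F)=1$, one if $\tau(\F)\ge2$ and $\F$ is balanced, and two otherwise.

\subsection{Our Techniques}

The odd part of a zero-bias network with one hidden layer is linear.
The coefficients of that linear function are the weights in~\eqref{eq:balance}, so balance is necessary.
The work lies in showing that there is no other obstruction.

We encode the function $|c\cdot y|$, for an integer vector $c$, by the monomial $z^c=z_1^{c_1}\cdots z_N^{c_N}$.
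A tie $y_a=y_b$ then corresponds to the substitution $z_a=z_b$.
For each index $a$ we construct a polynomial $P_a$ that encodes the maximum, up to a fixed linear function, whenever $y_a$ is largest.
The task is to find one polynomial that agrees with $P_a$ whenever the variables in a member $A\ni a$ of $\F$ are identified.
This is an interpolation problem on a union of linear subspaces.

Agreement on the intersections of the subspaces does not suffice for interpolation, but agreement to high order does.
We obtain it by taking $P_a$ to be the value at $t=z_a$ of one function of $t$ whose derivative vanishes to high order at the ties.
Two disjoint members of $\F$ pose a further problem, since they can be tied at two different values.
There the weights $\ell$ supply a symmetry that exchanges the two values.

The identity~\eqref{eq:half} has a separate, elementary proof.
The expected gap between two random $j$-element subset sums is a polynomial in $j$, and its derivative at $j=0$ reveals the maximum.

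\subsection{Other Related Work}

The two proofs in~\cite{BHRSY} build the simplex from pyramids over parallelepipeds.
Zimmermann~\cite{Zim} gives a related construction with second-layer width $2^{O(n\log n)}$, and~\cite{BHRSY} also reports a concurrent proof by Tallavarjula and Rastegar.
The theorems of~\cite{BHRSY,Zim} concern exact first-layer values.
Safran~\cite{Saf} uses a graph of the pairs that the first layer misses to prove width lower bounds, again for exact values.
Corollary~\ref{icor:pairs} concerns the stronger requirement that the top-vertex property alone should guarantee the output.

Several of our tools are borrowed.
The polynomials $P_a$ are inspired by the open swallowtails of Arnold and Givental~\cite{Giv}, where one integrates a polynomial with a root of multiplicity more than half its degree.
The required order of agreement comes from a theorem of Derksen and Sidman~\cite{DS}, which is the only result beyond textbook algebra that our proofs use.
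Averaging over subsets to obtain a polynomial is the symmetrization method of Minsky and Papert~\cite{MP}.
The lower bound uses the standard halving argument for witness sets; see~\cite{KLRS}.

\subsection{Discussion}

For unrestricted inputs, the depth bound of two is due to~\cite{BHRSY}.
What we add is a criterion for when the last hidden layer can finish the computation, together with its converse.
For pairwise maxima, the criterion holds because any two stars of a complete graph share an edge.
Our general width bound is $2^{O(n^2\log n)}$ under the top-vertex property, so it does not improve the bound of~\cite{Zim} when all comparisons are exact.

\subsection{Open Problems}

\paragraph{Width.}
Over all balanced families on $[N]$, our results place the worst-case width between $2^{\Omega(N)}$ and $2^{O(N^2)}$.
We do not know whether $2^{O(N)}$ always suffices.

\paragraph{Larger gates.}
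A ReLU gate is a maximum of two affine functions.
Which tie families can be handled by one layer of maxima of three or more affine functions?

\subsection*{AI Disclosure}

This paper, including its proofs, was produced by a large language model.
No step depends on a computer calculation, and the proofs have not been machine-checked.

\subsection{Paper Organization}

Section~\ref{sec:prelim} collects definitions and preparatory facts, and Section~\ref{sec:main} proves Theorem~\ref{ithm:main}.
Section~\ref{sec:pairs} applies it to pairwise maxima.
Section~\ref{sec:half} proves Theorems~\ref{ithm:half} and~\ref{ithm:width}.

\section{Preliminaries}\label{sec:prelim}

This section puts networks into a normal form, records what balance implies, and states the theorem of Derksen and Sidman.
We write $\one$ for the all-ones vector and $\one_A$ for the indicator vector of $A$.

\begin{definition}[Network with one hidden layer]
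A ReLU network with one hidden layer of width $w\ge0$ is a function
\[
f(y)=\alpha\cdot y+\beta+\sum_{k=1}^{w}a_k\ReLU(c_k\cdot y+b_k)
\]
with real parameters.
It computes $\Max_N$ on a set $X$ if $f(y)=\Max_N(y)$ for all $y\in X$.
\end{definition}

Allowing the linear term makes our lower bounds stronger.
It can be removed at the cost of two gates, by $t=\ReLU(t)-\ReLU(-t)$.
Since $|t|=2\ReLU(t)-t$, absolute values may be used in place of rectifiers.

\begin{lemma}[Normal form]\label{lem:normal}
If a network with one hidden layer of width $w$ computes $\Max_N$ on $X_\F$, then there is an identity
\begin{equation}\label{eq:normal}
\Max_N(y)=\lambda\cdot y+\sum_ks_k\,|c_k\cdot y|\qquad(y\in X_\F)
\end{equation}
with at most $w$ absolute values, in which $c_k\cdot\one=0$ for every $k$.
\end{lemma}

\begin{proof}
Write the network as $f(y)=\alpha\cdot y+\beta+\sum_ks_k|c_k\cdot y+b_k|$.
Choose $\rho\in\R$ such that $\rho\,c_k\cdot\one+b_k\ne0$ for every $k$ with $(c_k\cdot\one,b_k)\ne(0,0)$.
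These terms are affine near $\rho\one$.
For $y\in X_\F$ and $\varepsilon>0$, both $\rho\one$ and $\rho\one+\varepsilon y$ lie in $X_\F$, so
\[
\Max_N(y)=\bigl(f(\rho\one+\varepsilon y)-f(\rho\one)\bigr)/\varepsilon.
\]
For small $\varepsilon$, the right side is a fixed linear function of $y$ plus the terms $s_k|c_k\cdot y|$ with $c_k\cdot\one=b_k=0$.
\end{proof}

\begin{lemma}[Disjoint members]\label{lem:disjoint}
Suppose that $\ell$ satisfies~\eqref{eq:balance}, and let $A,B\in\F$ be disjoint.
Then $\ell(A)=\ell(B)=\frac12$, and $\ell_i=0$ for every $i\notin A\cup B$.
Moreover, every member of $\F$ meets $A\cup B$.
\end{lemma}

\begin{proof}
The sets $A$, $B$ and $A\cup\{i\}$ are splits, which gives the first claims.
A member disjoint from $A\cup B$ would be a split of weight zero.
\end{proof}

A \emph{linear ideal} of a polynomial ring is an ideal generated by homogeneous linear forms; the zero ideal is allowed.
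Let $\Lambda=\Q[u_1,\ldots,u_s]$ and $\mm=(u_1,\ldots,u_s)$.
For a graded $\Lambda$-module $\Gamma$, write $H^j_\mm(\Gamma)$ for its local cohomology.
We use only its long exact sequence and the fact that $H^0_\mm(\Gamma)$ is the graded submodule of elements annihilated by a power of $\mm$.

\begin{theorem}[Derksen and Sidman~\cite{DS}]\label{thm:DS}
If $K$ is an intersection of at least one and at most $r$ linear ideals of $\Lambda$, then $\Lambda/K$ has Castelnuovo--Mumford regularity at most $r-1$.
That is, $H^j_\mm(\Lambda/K)$ vanishes in all degrees at least $r-j$.
\end{theorem}

\section{The Characterization}\label{sec:main}

This section proves the main theorem, with a bound on the size of the resulting identity.

\begin{theorem}[restatement of Theorem~\ref{ithm:main}]\label{thm:main}
Let $\F$ be a tie family on $[N]$ with $r$ minimal members.
A network with one hidden layer computes $\Max_N$ on $X_\F$ if and only if $\F$ is balanced.
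In that case there is an identity~\eqref{eq:normal} with at most $(2Nr)^{2N}$ absolute values, with rational $\lambda$ and $s_k$, and with integer vectors $c_k$ whose entries sum to zero.
\end{theorem}

Put $R=\Q[z_1,\ldots,z_N]$ and $d=2Nr^2$.
For $S\subseteq[N]$, let $J_S$ be the ideal of $R$ generated by the differences $z_a-z_b$ with $a,b\in S$.
To a homogeneous polynomial $P=\sum_c\pi_cz^c$ of degree $Nd$ we assign the function
\[
\langle P\rangle(y)=\sum_c\pi_c\,\bigl|(c-d\one)\cdot y\bigr|.
\]
The entries of each vector $c-d\one$ sum to zero, and $\langle P\rangle$ depends linearly on $P$.
The proof of the theorem needs four lemmas.

\begin{lemma}[Ties as substitutions]\label{lem:encode}
If $P\in J_S$ is homogeneous of degree $Nd$ and $y$ is constant on $S$, then $\langle P\rangle(y)=0$.
\end{lemma}

\begin{proof}
Group together the monomials that become equal when the variables indexed by $S$ are identified.
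This identification turns $P$ into zero, so the coefficients in each group sum to zero.
The number $c\cdot y$ is the same for all monomials $z^c$ in one group.
\end{proof}

In the next two lemmas $\F$ is balanced.
Since~\eqref{eq:balance} is a linear system with rational coefficients, we may fix a rational solution $\ell$.

\begin{lemma}[An auxiliary polynomial]\label{lem:W}
There is a polynomial $W\in R$ of degree at most $d$ with the following properties.
\begin{enumerate}
\item $W(0)=1$ and $W(\one)=0$.
\item For every $S\in\F$, the polynomial $W$ lies in the $r$th power of the ideal $(z_i-1:i\in S)$.
\item If $A,B\in\F$ are disjoint, then substituting $u$ for the variables in $A$ and $v$ for those in $B$ turns $W$ into a symmetric polynomial in $u$ and $v$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an index $o$ with $\ell_o\ne0$, and put
\[
q_i=(1-z_i)(1+z_i-2\ell\cdot z),\qquad
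W_C=q_o^{|C|}-\prod_{i\in C}(q_o-q_i),\qquad
W=\prod_CW_C^{\,r},
\]
where $C$ runs over the minimal members of $\F$.
Each $W_C$ has degree at most $2N$, so $W$ has degree at most $d$.

Every $q_i$ equals $1$ at the origin, so $W(0)=1$.
Modulo the ideal $(z_i-1:i\in C)$, all $q_i$ with $i\in C$ vanish, and therefore so does $W_C$.
Every $S\in\F$ contains a minimal member, so the second property follows.
It implies $W(\one)=0$.

Now make the substitution in the third property.
By Lemma~\ref{lem:disjoint}, it turns $2\ell\cdot z$ into $u+v$.
Hence $q_i$ becomes $(1-u)(1-v)$ for every $i\in A\cup B$.
By the same lemma, $A\cup B$ contains $o$ and an element of each $C$.
So the product in $W_C$ has a zero factor, and $W_C$ becomes $((1-u)(1-v))^{|C|}$.
\end{proof}

We now integrate $W$ to obtain one formula for the maximum for each possible largest index.

\begin{lemma}[Local formulas]\label{lem:local}
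There are $\lambda\in\Q^N$ and homogeneous polynomials $P_1,\ldots,P_N\in R$ of degree $Nd$ with the following properties.
\begin{enumerate}
\item If $a\in\Top(y)$, then $\langle P_a\rangle(y)=\Max_N(y)-\lambda\cdot y$.
\item If $S\in\F$ and $a,b\in S$, then $P_a-P_b\in J_S^{\,r}$.
\item If $A,B\in\F$ are disjoint, $a\in A$ and $b\in B$, then $P_a-P_b\in J_A+J_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=1+\sum_{c\ne0}\gamma_cz^c$, and let $\|c\|$ be the sum of the entries of $c$.
With a new variable $t$, define
\[
\Phi(z,t)=-\sum_{c\ne0}\frac{\gamma_c}{2\|c\|}\Bigl(z^ct^{-\|c\|}+z^{-c}t^{\|c\|}\Bigr),\qquad
P_a=(z_1\cdots z_N)^d\,\Phi(z,z_a).
\]
Every monomial of $\Phi(z,z_a)$ has total degree zero and exponents between $-d$ and $d$.
So $P_a$ is a homogeneous polynomial of degree $Nd$.

\emph{The value.}
Let $y_a=M=\Max_N(y)$.
The entries of each $c$ are nonnegative, so $c\cdot y\le\|c\|M$.
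Therefore
\[
\langle P_a\rangle(y)=-\sum_{c\ne0}\frac{\gamma_c}{\|c\|}\bigl|c\cdot y-\|c\|M\bigr|
=-M\sum_{c\ne0}\gamma_c+\sum_{c\ne0}\frac{\gamma_c}{\|c\|}\,c\cdot y.
\]
Since $\sum_{c\ne0}\gamma_c=W(\one)-1=-1$, the first property holds with $\lambda=-\sum_{c\ne0}\gamma_cc/\|c\|$.

\emph{Two indices in one member.}
We compute with Laurent polynomials in $z$ and $t$.
Let $I$ be the ideal generated by the differences $t-z_i$ with $i\in S$.
Termwise differentiation gives
\[
2t\,\partial_t\Phi=W(z_1/t,\ldots,z_N/t)-W(t/z_1,\ldots,t/z_N).
\]
Both terms lie in $I^r$ by Lemma~\ref{lem:W}.
By the product rule, $\partial_t^j\Phi\in I^{r-j+1}$ for $1\le j\le r$.
Taylor's formula gives
\[
\Phi(z,z_a)-\Phi(z,z_b)\equiv\sum_{j=1}^{r-1}\frac{(z_a-z_b)^j}{j!}\,(\partial_t^j\Phi)(z,z_b)\pmod{(z_a-z_b)^r}.
\]
Setting $t=z_b$ sends the generators of $I$ into $J_S$, and $z_a-z_b\in J_S$.
So the left side lies in the ideal of Laurent polynomials generated by $J_S^{\,r}$.
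Equivalently, some monomial multiple of $P_a-P_b$ lies in $J_S^{\,r}$.
A power of a linear ideal is primary, and $J_S$ contains no monomial because it vanishes at $\one$.
Hence $P_a-P_b\in J_S^{\,r}$.

\emph{Two disjoint members.}
Substitute $u$ for the variables in $A$ and $v$ for those in $B$.
The kernel of this substitution on $R$ is $J_A+J_B$.
By Lemma~\ref{lem:W}, the part of $W$ of degree $k$ becomes a symmetric homogeneous polynomial $V_k(u,v)$ of degree $k$.
Thus
\[
V_k(1/u,1/v)=(uv)^{-k}V_k(v,u)=(uv)^{-k}V_k(u,v),
\]
and $\Phi$ becomes
\[
-\sum_{k\ge1}\frac{V_k(u,v)}{2k}\Bigl(t^{-k}+t^k(uv)^{-k}\Bigr).
\]
The last factor equals $u^{-k}+v^{-k}$ both at $t=u$ and at $t=v$.
So $P_a$ and $P_b$ have the same image.
\end{proof}

The last lemma turns agreement to high order into exact interpolation.
It does not involve networks.

\begin{lemma}[Gluing]\label{lem:glue}
Let $J_1,\ldots,J_r$ be linear ideals of $R$, and let $f_1,\ldots,f_r\in R$.
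Call a sum of one or more of the $J_i$ a flat.
Suppose that for every flat $J$ there is $g\in R$ such that
\begin{equation}\label{eq:glue}
g-f_i\in J_i+J^r\qquad\text{whenever }J_i\subseteq J.
\end{equation}
Then there is $f\in R$ with $f-f_i\in J_i$ for every $i$.
\end{lemma}

\begin{proof}
We show that for every flat $J$ there is $f$ with $f-f_i\in J_i$ whenever $J_i\subseteq J$.
The sum of all the $J_i$ then gives the lemma.
We use induction on the number $s$ of linearly independent linear forms in $J$.
Take $g$ as in~\eqref{eq:glue}.
If $s=0$, then $J=0$ and $f=g$ works.

\emph{The obstruction.}
For $s\ge1$, choose linear coordinates $u_1,\ldots,u_s,v_1,\ldots,v_{N-s}$ such that $J=(u_1,\ldots,u_s)$.
Let $\Lambda=\Q[u_1,\ldots,u_s]$, let $\mm=J\cap\Lambda$, and let $E=\{i:J_i\subseteq J\}$.
For $i\in E$, the ideal $J_i$ is generated by a linear ideal $K_i$ of $\Lambda$.
Put $K=\bigcap_{i\in E}K_i$, and define a graded module $\Gamma$ by the exact sequence
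\[
0\longrightarrow\Lambda/K\longrightarrow\bigoplus_{i\in E}\Lambda/K_i\longrightarrow\Gamma\longrightarrow0,
\]
in which the first map is diagonal.
Expand $f_i-g=\sum_\alpha h_{i,\alpha}v^\alpha$ with $h_{i,\alpha}\in\Lambda$, and let $\theta_\alpha\in\Gamma$ be the class of $(h_{i,\alpha})_{i\in E}$.
If every $\theta_\alpha$ is zero, then there are $h_\alpha\in\Lambda$, almost all zero, with $h_\alpha-h_{i,\alpha}\in K_i$ for all $i\in E$.
In that case $f=g+\sum_\alpha h_\alpha v^\alpha$ works.
So it suffices to show that $\theta_\alpha=0$.

\emph{Away from the origin.}
Let $\pp\ne\mm$ be a prime ideal of $\Lambda$, and let $E'=\{i\in E:K_i\subseteq\pp\}$.
The summands $\Lambda/K_i$ with $i\notin E'$ vanish after localization at $\pp$.
If $E'$ is empty, then $\Gamma_\pp=0$.
Otherwise $\sum_{i\in E'}J_i$ is a flat, and it is properly contained in $J$ because $\mm\not\subseteq\pp$.
By induction there is $f'$ with $f'-f_i\in J_i$ for all $i\in E'$.
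The coefficient $h$ of $v^\alpha$ in $f'-g$ then satisfies $h-h_{i,\alpha}\in K_i$ for all $i\in E'$.
In both cases $\theta_\alpha$ vanishes in $\Gamma_\pp$.
So no prime other than $\mm$ contains the annihilator of $\theta_\alpha$, which means that $\theta_\alpha\in H^0_\mm(\Gamma)$.

\emph{At the origin.}
The long exact sequence contains the degree-preserving maps
\[
\bigoplus_{i\in E}H^0_\mm(\Lambda/K_i)\longrightarrow H^0_\mm(\Gamma)\longrightarrow H^1_\mm(\Lambda/K).
\]
Each $\Lambda/K_i$ is $\Q$ or a polynomial ring, so the left term vanishes in positive degrees.
By Theorem~\ref{thm:DS}, the right term vanishes in degrees at least $r-1$.
Hence $H^0_\mm(\Gamma)$ vanishes in degrees at least $r$.
But~\eqref{eq:glue} gives $h_{i,\alpha}\in K_i+\mm^r$, so $\theta_\alpha$ has components only in those degrees.
Therefore $\theta_\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
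\emph{Necessity.}
Given a network, take the identity~\eqref{eq:normal} of Lemma~\ref{lem:normal}.
At $y=\one$ it gives $\lambda([N])=1$.
If $A$ is a split, then $\one_A$ and $-\one_A$ both lie in $X_\F$, and their maxima are $1$ and $0$.
Subtracting these two instances of~\eqref{eq:normal} gives $2\lambda(A)=1$.
So $\F$ is balanced.

\emph{The interpolation problem.}
Conversely, let $\F$ be balanced, and take $\lambda$ and the $P_a$ from Lemma~\ref{lem:local}.
For each minimal member $C$ choose $a\in C$ and put $f_C=P_a$.
By the second part of that lemma, the class of $f_C$ modulo $J_C$ does not depend on the choice.
We verify~\eqref{eq:glue} for the $r$ ideals $J_C$ and the polynomials $f_C$.

Let $J$ be a flat.
Call indices $a$ and $b$ equivalent if $z_a-z_b\in J$.
Then $J_C\subseteq J$ exactly when $C$ lies within one equivalence class.
A class that contains a minimal member belongs to $\F$.
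There is at least one such class, and by Lemma~\ref{lem:disjoint} there are at most two.

\emph{One class.}
Suppose that $S$ is the only such class.
Take $g=P_b$ for any $b\in S$.
For every minimal member $C\subseteq S$, Lemma~\ref{lem:local} gives $g-f_C\in J_S^{\,r}\subseteq J^r$.

\emph{Two classes.}
Suppose that the classes are $S$ and $S'$.
Let $C$ and $C'$ range over the minimal members inside $S$ and $S'$, respectively.
Since $\ell(S)=\ell(S')=\frac12$, there are $b\in S$ and $b'\in S'$ of nonzero weight.
Lemma~\ref{lem:disjoint}, applied to $C$ and $S'$, shows that every $C$ contains $b$.
Likewise every $C'$ contains $b'$.
By Lemma~\ref{lem:local},
\[
P_b-f_C\in J_C,\qquad P_{b'}-f_{C'}\in J_{C'},\qquad P_b-P_{b'}\in J_C+J_{C'}
\]
for all $C$ and $C'$.

Write $R=R_1\otimes_\Q R_2$, where $R_1$ has the variables indexed by $S$ and $R_2$ has the others.
Put $K=\bigcap_C(J_C\cap R_1)$ and $K'=\bigcap_{C'}(J_{C'}\cap R_2)$.
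Then $R_1/K$ embeds in $\bigoplus_CR_1/(J_C\cap R_1)$, and similarly for $R_2/K'$.
A tensor product of injective linear maps over a field is injective, so we obtain an embedding
\[
R/(KR+K'R)\longrightarrow\bigoplus_{C,C'}R/(J_C+J_{C'}).
\]
It sends $P_b-P_{b'}$ to zero, so $P_b-P_{b'}=h-h'$ with $h\in KR$ and $h'\in K'R$.
The polynomial $g=P_b-h=P_{b'}-h'$ satisfies $g-f_C\in J_C$ and $g-f_{C'}\in J_{C'}$ for all $C$ and $C'$.
This proves~\eqref{eq:glue}.

\emph{The identity.}
By Lemma~\ref{lem:glue} there is $P\in R$ with $P-f_C\in J_C$ for every minimal member $C$.
The ideals $J_C$ are homogeneous, so we may replace $P$ by its homogeneous part of degree $Nd$.
Let $y\in X_\F$, and choose a minimal member $C\subseteq\Top(y)$.
Lemmas~\ref{lem:encode} and~\ref{lem:local} give
\[
\langle P\rangle(y)=\langle f_C\rangle(y)=\Max_N(y)-\lambda\cdot y.
\]
This is an identity of the required form.
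It has one absolute value for each monomial of $P$, and there are at most $(Nd+1)^N\le(2Nr)^{2N}$ of these.
\end{proof}

\section{Pairwise Maxima Without the Triangle Relations}\label{sec:pairs}

We now index the coordinates by the edges of a graph $G$ on $[n]$ that has no isolated vertex.
Write $E_v$ for the set of edges at $v$, and let $\F_G$ consist of the edge sets that contain some $E_v$.
Then $X_{\F_G}$ is the set of vectors with the top-vertex property.

\begin{corollary}[restatement of Corollary~\ref{icor:pairs}]\label{cor:pairs}
Let $G$ be as above.
\begin{enumerate}
\item If $G$ is complete, a single network with one hidden layer computes $M=\max_{ab}y_{ab}$ whenever the edges with $y_{ab}<M$ form a disconnected graph on $[n]$.
This covers all vectors with the top-vertex property and all vectors satisfying the triangle relations.
\item For $n\ge4$, a network with one hidden layer computes the maximum on $X_{\F_G}$ if and only if all non-edges of $G$ lie on a common four-cycle of the complete graph.
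\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, consider the tie family of edge sets whose complement is disconnected.
A graph and its complement cannot both be disconnected, so this family has no split, and Theorem~\ref{thm:main} applies.
Under the top-vertex property, the graph of edges below $M$ has an isolated vertex.
Under the triangle relations, $y_{ab}<M$ and $y_{bc}<M$ imply $y_{ac}<M$ for distinct $a,b,c$.
So the ends of an edge of value $M$ lie in different components of that graph.

For the second part, we decide when $\F_G$ is balanced.
Two stars $E_u$ and $E_v$ are disjoint exactly when $u\ne v$ and $uv$ is a non-edge.
Suppose first that every non-edge joins $\{a,b\}$ to $\{c,e\}$, for four distinct vertices.
Then $ab$ and $ce$ are edges; give each of them weight $\frac12$ and all other edges weight zero.
The two sides of a split contain the stars at the two ends of a non-edge.
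So one side contains $ab$ and the other contains $ce$, and $\F_G$ is balanced.

Conversely, let $\ell$ satisfy~\eqref{eq:balance}.
By Lemma~\ref{lem:disjoint}, every edge of nonzero weight shares a vertex with every non-edge.
Fix an edge $ab$ of nonzero weight, and let $U$ be the set of vertices joined to $a$ or $b$ by a non-edge.
Then $U$ is disjoint from $\{a,b\}$, and every non-edge joins $\{a,b\}$ to $U$.
As $n\ge4$, it suffices to show that $|U|\le2$.

If $|U|\ge3$, then one of $a,b$, say $a$, lies on two non-edges $au_1$ and $au_2$.
By Lemma~\ref{lem:disjoint}, $\ell(E_a)=\frac12$, so some edge of nonzero weight avoids $a$.
This edge meets both non-edges, so it is $u_1u_2$.
A third vertex of $U$ is joined to $a$ or $b$ by a non-edge disjoint from $u_1u_2$, a contradiction.
\end{proof}

Each $m_{ab}=\ReLU(x_b)-\ReLU(-x_b)+\ReLU(x_a-x_b)$ is a linear combination of first-layer gates.
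Substituting $y_{ab}=m_{ab}$ into the first part therefore gives a network with two hidden layers for $\Max_n$.
Using the smaller family $\F_G$, which has at most $n$ minimal members, gives second-layer width $2^{O(n^2\log n)}$.

\section{An Explicit Identity and Its Width}\label{sec:half}

This section treats promises about the number of largest coordinates.
It does not use the construction of Section~\ref{sec:main}.

\begin{theorem}[restatement of Theorem~\ref{ithm:half}]\label{thm:half}
The identity~\eqref{eq:half} holds whenever $|\Top(y)|\ge N/2$.
For an integer $1\le t<N/2$, no network with one hidden layer computes $\Max_N$ on all $y$ with $|\Top(y)|\ge t$.
\end{theorem}

\begin{proof}
\emph{Gaps.}
Let $M=\Max_N(y)$ and $p_i=M-y_i\ge0$, and let $\bar p=M-y([N])/N$ be the mean gap.
Let $U=\{i:p_i>0\}$ and $k=|U|\le N/2$.
For sets of equal size, $|y(S)-y(T)|=|p(S\cap U)-p(T\cap U)|$.

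\emph{A polynomial expectation.}
Write $(s)_m=s(s-1)\cdots(s-m+1)$.
For $V\subseteq U$ and $0\le j\le N$, a uniformly random $j$-element subset of $[N]$ meets $U$ in exactly $V$ with probability $\pi_V(j)$, where
\[
\pi_V(s)=\frac{(s)_{|V|}\,(N-s)_{k-|V|}}{(N)_k}
\]
is a polynomial of degree $k$.
Put
\[
D(s,s')=\sum_{V,V'\subseteq U}\pi_V(s)\,\pi_{V'}(s')\,|p(V)-p(V')|.
\]
Then $D(j,j')$ is the expectation of $|p(S)-p(T)|$ for independent uniformly random sets of sizes $j$ and $j'$.
Since the gaps are nonnegative, $D(j,0)=D(0,j)=j\bar p$ for $j=0,\ldots,N$.
The degrees involved are at most $N$, so $D(s,0)=D(0,s)=s\bar p$ as polynomials.

\emph{Extrapolation.}
It follows that $D(s,s)$ vanishes at $s=0$ and has derivative $2\bar p$ there.
Its degree is at most $2k\le N$.
So $g(s)=D(s,s)/s$ is a polynomial of degree less than $N$ with $g(0)=2\bar p$.
The $N$th finite difference of $g$ is zero, which says that
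\[
2\bar p=\sum_{j=1}^N(-1)^{j-1}\binom Nj\frac{D(j,j)}{j}.
\]
Substituting $D(j,j)=\binom Nj^{-2}\sum_{|S|=|T|=j}|y(S)-y(T)|$ gives~\eqref{eq:half}.

\emph{Fewer ties.}
If $2t<N$, then for every $i$ there are two disjoint $t$-element sets that avoid $i$.
By Lemma~\ref{lem:disjoint}, a solution of~\eqref{eq:balance} for the sets of size at least $t$ would have $\ell_i=0$ for all $i$.
So this family is not balanced, and the necessity part of Theorem~\ref{thm:main} applies.
\end{proof}

The identity~\eqref{eq:half} has exponentially many terms, and the last theorem shows that this cannot be avoided.

\begin{theorem}[restatement of Theorem~\ref{ithm:width}]\label{thm:width}
Let $\tau(\F)\ge2$.
If a network with one hidden layer of width $w$ computes $\Max_N$ on $X_\F$, then $w\ge2^{\tau(\F)-2}$.
For the family of sets of size at least $N-k$, where $1\le k\le N/2$, the least width lies between $2^{k-1}$ and $9^k$.
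\end{theorem}

\begin{proof}
Take the identity~\eqref{eq:normal} of Lemma~\ref{lem:normal}.
After merging and deleting terms, its vectors and their coefficients are nonzero, and no two of the vectors are proportional.
Let $\mathcal C$ be the set of these vectors, so that $|\mathcal C|\le w$.
Since $\tau(\F)\ge2$, each $-\one_{\{i\}}$ lies in $X_\F$ and has maximum zero.
If $\mathcal C$ were empty, this would force $\lambda=0$, which fails at $y=\one$.

\emph{Isolating a term.}
Choose a vector in $\mathcal C$.
Its entries sum to zero, so it has a positive entry at some $i$ and a negative entry at some $j$.
Consider the vectors of $\mathcal C$ whose restriction to $\{i,j\}$ is a nonzero multiple of this pair of entries.
Rescale them, adjusting their coefficients, so that these restrictions are all equal.
The vectors remain distinct.
While more than one is left, choose a coordinate on which they do not all agree, and keep those that take a least frequent value there.
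Each step keeps at least one vector and at most half of them.
After at most $\log_2w$ steps a single vector $c$ is left.

Let $T$ consist of $i$, $j$ and the chosen coordinates.
Then $|T|\le2+\log_2w$, and no other vector of $\mathcal C$ restricts to a nonzero multiple of $c$ on $T$.

\emph{The set $T$ meets every member.}
Suppose that some member of $\F$ is disjoint from $T$.
Every $y$ that is negative on $T$ and zero elsewhere then lies in $X_\F$ and has maximum zero.
So the right side of~\eqref{eq:normal} vanishes on the open negative orthant of $\R^T$.
The hyperplane $c\cdot y=0$ meets this orthant, because $c_i$ and $c_j$ have opposite signs.
Every other vector of $\mathcal C$ vanishes on $T$ or defines a different hyperplane of $\R^T$.
Hence there is a point of the orthant at which exactly one term is not differentiable on $\R^T$, a contradiction.
Therefore $\tau(\F)\le|T|\le2+\log_2w$.

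\emph{At most $k$ smaller coordinates.}
The family of sets of size at least $N-k$ has $\tau(\F)=k+1$, which gives the lower bound $2^{k-1}$.
For the upper bound, at least $k$ of the first $2k$ coordinates equal the maximum, so we may apply~\eqref{eq:half} to these coordinates alone.
Its linear forms have coefficients in $\{-1,0,1\}$, and up to sign there are at most $(9^k-1)/2$ nonzero ones.
Even with two further gates for the linear term, the width is at most $9^k$.
\end{proof}

\end{document}
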